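# Convergence of the Forward-Backward Algorithm under the Kurdyka-Łojasiewicz Inequality: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a determinantal point process (DPP) can be estimated by applying the forward-backward (FB) algorithm to a penalized likelihood. This approach rests on a theorem asserting that, under the Kurdyka-Łojasiewicz (KL) inequality, the iterates converge to a critical point. The usual proofs must keep the iterates in a region where the inequality holds, either by an induction or by a covering of the set of cluster points.

In this paper, we give a proof that needs neither device. The distance to one cluster point, truncated at the KL radius, minus a function of the objective value, is nondecreasing, and convergence follows at once. We also make explicit the boundedness and step-size assumptions without which the theorem is false, and we determine conditions for boundedness in DPP estimation.

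## 1 Introduction

Criteria in statistical learning often consist of a smooth nonconvex term and a convex nonsmooth one. The FB algorithm treats the first by a gradient step and the second by a proximal step. It is used for DPP estimation in *Kernel Matrix Estimation of a Determinantal Point Process from a Finite Set of Samples* (Anonymous, n.d.), called the source paper below. The only theorem of that paper, its Theorem 1, states that the iterates converge to a critical point. Its proof is deferred to Chouzenoux et al. (2014).

This paper gives a short, self-contained proof of that theorem. The statement first needs a correction. Chouzenoux et al. (2014) assume a coercive criterion and step sizes that stay away from both ends of the admissible interval. The source paper omits these assumptions, and read literally its statement is false (Section 2.2). We prove it under assumptions weaker than the omitted ones.

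### 1.1 Related works

The standard argument goes back to Attouch & Bolte (2009). It applies the KL inequality at the point from which a step *departs*, and derives a recursion between the lengths of two consecutive steps. Since the inequality is local, one must also show that it applies to all late iterates. Attouch et al. (2013) do so by an induction that traps the sequence in a ball. Bolte et al. (2014) instead make the inequality uniform over the set of all cluster points. The most condensed proof we know, that of Lewis & Tian (2023, Theorems 5.4 and 6.5), takes the second route. Both devices remain in use (Chen & So, 2026; Tao, 2026). Vanishing step sizes are treated by Frankel et al. (2015), under a bound on the ratio of consecutive step sizes.

Several of our ingredients are borrowed. Propositions 1 and 2 are standard and are proved for completeness. Bounding a step by the decrease of a function of the objective is Łojasiewicz's idea. It was carried out for gradient methods by Absil et al. (2005), and for the proximal point method, through estimates on sublevel sets, by Bolte et al. (2010). Distinguishing whether the objective gap drops by a fixed factor is a familiar device in proofs of rates (Frankel et al., 2015, Theorem 4). Theorem 3 of the same paper combines the KL function with a square root to bound the distance to the limit, once convergence is known.

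Our contribution is to apply the KL inequality at the point where a step *arrives*, and to combine this with a truncated distance. We have not found this argument in the literature.

### 1.2 Organization of the paper

Section 2 fixes the setting and the assumptions. Section 3 states the theorem and derives it from three propositions. Section 4 returns to DPPs, and Section 5 concludes. The three propositions are proved in Appendices A to C.

**Notation:**

- $\mathbb S^N$ is the space of real symmetric $N\times N$ matrices, with the Frobenius inner product and norm $\|\cdot\|$. Its positive definite cone is $\mathbb S^N_{++}$. Section 3 holds verbatim in any Euclidean space.
- $\partial$ denotes the limiting subdifferential, which is the usual one for convex functions. A point $L$ is critical for $f$ if $0\in\partial f(L)$.
- For a sequence $(L_k)$, the step length and the decrease of $f$ are
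$$d_k=\|L_{k+1}-L_k\|,\qquad \delta_k=f(L_k)-f(L_{k+1}).$$

## 2 Problem statement

### 2.1 Composite criteria and the KL inequality

Let $h:\mathbb S^N\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. Let $g$ be differentiable with an $\alpha$-Lipschitz gradient, $\alpha>0$, on an open convex set $\Omega$ containing the closure of $\operatorname{dom}h$. The theorem of the source paper has $\Omega=\mathbb S^N$, while its application needs $\Omega=\mathbb S^N_{++}$.

Set $f=g+h$ on $\operatorname{dom}h$ and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous, and $\partial f=\nabla g+\partial h$ on $\operatorname{dom}h$ (Rockafellar & Wets, 1998, Exercise 8.8).

The function $f$ satisfies the KL inequality at $L^*$ if there are $\rho,\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a positive derivative on $(0,\eta)$, such that
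$$\varphi'\big(f(L)-f(L^*)\big)\,\|V\|\ge1 \tag{1}$$
whenever $\|L-L^*\|<\rho$, $0<f(L)-f(L^*)<\eta$ and $V\in\partial f(L)$.

### 2.2 The algorithm and the required assumptions

Starting from $L_0\in\Omega$, the FB algorithm computes
$$L_{k+1}=\operatorname{prox}_{\gamma_kh}\big(L_k-\gamma_k\nabla g(L_k)\big),\qquad \gamma_k\in(0,2/\alpha), \tag{2}$$
where $\operatorname{prox}_{\gamma h}(L)$ minimizes $h+\frac1{2\gamma}\|\cdot-L\|^2$. We will require the iterates to be bounded, and
$$\sum_k\gamma_k=+\infty,\qquad \sup_k\gamma_k<\frac2\alpha. \tag{3}$$

None of these three requirements can be deleted. In each example below, $h=0$, $\alpha=1$, $L_0=\mathbf I_N$, and $g$ is nonnegative and satisfies the KL inequality everywhere. Exactly one requirement fails.

- *Unbounded iterates.* Take $g(L)=\sqrt{1+L_{11}^2}-L_{11}$ and $\gamma_k=1$. There is no critical point.
- *Summable steps.* Take $g=\frac12\|\cdot\|^2$ and $\gamma_k=(k+2)^{-2}$. Then $L_k=\frac{k+2}{2k+2}\mathbf I_N$, whose limit is not critical.
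- *Steps approaching $2/\alpha$.* Take the same $g$ and $\gamma_k=2-(k+2)^{-2}$. Then $L_k=(-1)^k\frac{k+2}{2k+2}\mathbf I_N$, which has no limit.

## 3 Convergence of the FB algorithm

**Theorem 1** *Let $f=g+h$ be as in Section 2.1 and satisfy the KL inequality at its critical points. Assume (3). Then the sequence (2) converges to a critical point of $f$ if and only if it is bounded, and in that case $\sum_k d_k<+\infty$. It is bounded whenever $f$ is coercive.*

Condition (3) covers every constant step in $(0,2/\alpha)$, and every sequence of steps in a compact subinterval. It also allows vanishing steps, with no condition on $\gamma_{k+1}/\gamma_k$. We write
$$c=1-\frac\alpha2\sup_k\gamma_k>0.$$

### 3.1 Estimates for one iteration

The first result comes from the optimality condition of the proximal step (see Appendix A).

**Proposition 1** *For every $k\ge1$, there is $V_k\in\partial f(L_{k+1})$ such that*
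$$c\,d_k^2\le\gamma_k\delta_k,\qquad \gamma_k\|V_k\|\le3d_k. \tag{4}$$

### 3.2 A critical cluster point

We need only one cluster point. It is chosen in Appendix B along a subsequence where $V_k\to0$.

**Proposition 2** *If (3) holds and $(L_k)$ is bounded, then it has a critical cluster point $L^*$ such that $f(L_k)\to f(L^*)$.*

### 3.3 From one cluster point to the whole sequence

The next statement is the new step. It does not use the splitting of $f$.

**Proposition 3** *Let $f$ be proper and lower semicontinuous, and let $C>0$. Suppose that $L_k\in\operatorname{dom}f$ and $V_k\in\partial f(L_{k+1})$ satisfy, for all $k\ge1$,*
$$\delta_k\ge0,\qquad d_k\le C\sqrt{\delta_k},\qquad d_k\|V_k\|\le C\delta_k. \tag{5}$$
*Let $L^*$ be a cluster point at which (1) holds and such that $r_k:=f(L_k)-f(L^*)\to0$. Then $L_k\to L^*$ and $\sum_kd_k<+\infty$.*

The proof in Appendix C checks that, as soon as $r_k<\eta$, the quantity
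$$E_k=\min\{\|L_k-L^*\|,\rho\}-\Psi(r_k),\qquad \Psi(t)=2C\big(\varphi(t/2)+\sqrt{2t}\big), \tag{6}$$
is nondecreasing. Since it tends to zero along a subsequence, it is nonpositive, and this forces convergence.

### 3.4 End of the proof and comparison

By (4) and $\gamma_k<2/\alpha$,
$$d_k^2\le\frac{2}{c\alpha}\,\delta_k,\qquad d_k\|V_k\|\le\frac{3d_k^2}{\gamma_k}\le\frac3c\,\delta_k .$$
Thus (5) holds with $C=\max\{\sqrt{2/(c\alpha)},\,3/c\}$. If $(L_k)$ is bounded, Proposition 3 applies at the critical point given by Proposition 2. Conversely, a convergent sequence is bounded. Finally, $f(L_k)\le f(L_1)$ for $k\ge1$, so coercivity implies boundedness. This proves Theorem 1. ∎

For comparison, the proof of Lewis & Tian (2023) shows that the cluster set is compact, that the sequence approaches it, and that $f$ is constant on it. It then extracts a finite cover by KL neighborhoods and builds a common function $\varphi$, before running the two-step recursion. The proof of Attouch et al. (2013) works at one cluster point, but must choose a starting index with enough margin and prove confinement and a length bound by a joint induction.

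Our estimate for a single step is about as long as the recursion it replaces. The saving is that all the localization work disappears. A step arriving inside the KL ball is controlled wherever it starts, and a step arriving outside cannot decrease the truncated distance.

The same simplification applies to the inexact iterations of Attouch et al. (2013). Their conditions $\delta_k\ge a\,d_k^2$ and $\|V_k\|\le b\,d_k$ give (5) with $C=\max\{a^{-1/2},b/a\}$.

## 4 Regularized criterion for DPPs

Let $\hat p_X$ be the empirical frequency of $X\subseteq\{1,\dots,N\}$ among the samples. Let $L_X$ be the corresponding principal submatrix, with $\det L_\emptyset=1$. The negative log-likelihood is
$$f_{\rm ML}(L)=\sum_X\hat p_X\big[\log\det(L+\mathbf I_N)-\log\det L_X\big].$$
Given $\mu,\nu\ge0$ and $\epsilon>0$, the source paper minimizes
$$f(L)=f_{\rm ML}(L)+\mu\log\det(L+\mathbf I_N)+\nu\mathcal P(L)\quad\text{if }L\succeq\epsilon\mathbf I_N, \tag{7}$$
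with $f=+\infty$ otherwise. Here $\mathcal P$ is the $\ell_1$ norm or the nuclear norm. The smooth part is $g(L)=(1+\mu)\log\det(L+\mathbf I_N)$, and $h$ collects the remaining terms and the constraint.

The following consequence of Theorem 1, proved in Appendix D, shows that the boundedness assumption matters in this application.

**Proposition 4** *Apply (2) to (7), with $L_0\succ0$, $\alpha=1+\mu$ and steps satisfying (3).*

*(i) If $\hat p_\emptyset+\mu+\nu>0$, the iterates converge to a critical point of $f$.*

*(ii) If $\mu=\nu=0$ and some element belongs to every sample, then $f$ has no critical point and the iterates are unbounded.*

## 5 Conclusion

Convergence of bounded FB iterates under the KL inequality follows from the monotonicity of the single scalar sequence (6). The proof uses the inequality at one cluster point, and needs no trapping induction, covering argument or recursion between consecutive steps. It covers the regularized DPP criteria of the source paper. The upper bound in (3) cannot be deleted, but we have not determined how far it can be relaxed.

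## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Anonymous. Kernel matrix estimation of a determinantal point process from a finite set of samples: Properties and algorithms. Manuscript under review, n.d.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality. *Mathematics of Operations Research*, 35(2):438–457, 2010.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

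J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2):556–572, 2007.

J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362(6):3319–3363, 2010.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

E. Chouzenoux, J.-C. Pesquet, and A. Repetti. Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. *Journal of Optimization Theory and Applications*, 162(1):107–132, 2014.

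P. Frankel, G. Garrigos, and J. Peypouquet. Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates. *Journal of Optimization Theory and Applications*, 165(3):874–900, 2015. Theorem numbers refer to arXiv:1405.1357.

E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *Conference on Learning Theory*, pp. 3800–3819, 2022.

A. S. Lewis and T. Tian. The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208, 2023.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-Łojasiewicz framework. arXiv:2609.28306, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

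## A Proof of Proposition 1

For $k\ge1$, both $L_k$ and $L_{k+1}$ lie in $\operatorname{dom}h$. The optimality condition for (2) is
$$U_k:=\frac{L_k-L_{k+1}}{\gamma_k}-\nabla g(L_k)\in\partial h(L_{k+1}).$$
Convexity of $h$, and integration of $\nabla g$ along the segment $[L_k,L_{k+1}]$, give respectively
$$\begin{aligned}
h(L_k)-h(L_{k+1})&\ge d_k^2/\gamma_k-\langle\nabla g(L_k),L_k-L_{k+1}\rangle,\\
g(L_k)-g(L_{k+1})&\ge\langle\nabla g(L_k),L_k-L_{k+1}\rangle-\alpha d_k^2/2.
\end{aligned}$$
Adding them yields $\gamma_k\delta_k\ge(1-\alpha\gamma_k/2)d_k^2\ge c\,d_k^2$. Moreover, $V_k:=U_k+\nabla g(L_{k+1})$ belongs to $\partial f(L_{k+1})$, and $\gamma_k\|V_k\|\le(1+\alpha\gamma_k)d_k\le3d_k$. ∎

## B Proof of Proposition 2

Being lower semicontinuous, $f$ is bounded below on bounded sets. Hence $(f(L_k))_{k\ge1}$ decreases to a finite limit $\ell$, and (4) gives
$$\sum_{k\ge1}\gamma_k\|V_k\|^2\le\frac9c\sum_{k\ge1}\delta_k<+\infty.$$
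Since $\sum_k\gamma_k=+\infty$ and $(L_k)$ is bounded, there is a subsequence along which $V_k\to0$ and $L_{k+1}$ tends to some $L^*$. Lower semicontinuity gives $f(L^*)\le\ell$.

Along this subsequence, $h(L_{k+1})\to\ell-g(L^*)$ and $U_k\to-\nabla g(L^*)$. The subgradient inequality for $U_k\in\partial h(L_{k+1})$ therefore becomes, in the limit,
$$(\forall M\in\mathbb S^N)\qquad h(M)\ge\ell-g(L^*)-\langle\nabla g(L^*),M-L^*\rangle.$$
Taking $M=L^*$ shows that $f(L^*)=\ell$. The same inequality then says that $-\nabla g(L^*)\in\partial h(L^*)$, so $L^*$ is critical. ∎

## C Proof of Proposition 3

The sequence $r_k$ decreases to $0$, and we consider only indices with $r_k<\eta$. The function $\Psi$ in (6) is continuous, increasing and concave on $[0,\eta)$, with $\Psi(0)=0$ and
$$\Psi'(t)=C\varphi'(t/2)+C\sqrt{2/t}.$$

We claim that
$$\|L_{k+1}-L^*\|<\rho\quad\Longrightarrow\quad d_k\le\Psi(r_k)-\Psi(r_{k+1}). \tag{8}$$
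If $r_k=0$, both sides of the last inequality vanish. Otherwise, one of the two terms of $r_k=r_{k+1}+\delta_k$ is at least $r_k/2>0$.

- If $r_{k+1}\ge r_k/2$, then (1) at $L_{k+1}$ and (5) give $d_k\le\varphi'(r_{k+1})\|V_k\|\,d_k\le C\varphi'(r_k/2)\,\delta_k$.
- If $\delta_k\ge r_k/2$, then (5) gives $d_k\le C\sqrt{\delta_k}\le C\sqrt{2/r_k}\;\delta_k$.

In both cases $d_k\le\Psi'(r_k)(r_k-r_{k+1})$, and concavity proves (8).

It follows that $E_k\le E_{k+1}$. Indeed, if $\|L_{k+1}-L^*\|\ge\rho$, then
$$E_{k+1}=\rho-\Psi(r_{k+1})\ge E_k.$$
Otherwise, the truncated distance decreases by at most $d_k$, while $\Psi(r_k)$ decreases by at least $d_k$, by (8).

Along a subsequence converging to $L^*$, we have $E_k\to0$. Hence $E_k\le0$ at every index under consideration, that is,
$$\min\{\|L_k-L^*\|,\rho\}\le\Psi(r_k)\longrightarrow0.$$
Thus $L_k\to L^*$. The bound in (8) then holds for all large $k$, and summing it gives $\sum_kd_k<+\infty$. ∎

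## D Proof of Proposition 4

We first check the hypotheses of Theorem 1 with $\Omega=\mathbb S^N_{++}$. The function $h$ is convex and continuous on its closed convex domain $\{L\succeq\epsilon\mathbf I_N\}\subset\Omega$. The gradient $\nabla g(L)=(1+\mu)(L+\mathbf I_N)^{-1}$ is $(1+\mu)$-Lipschitz on $\Omega$, because
$$(L+\mathbf I_N)^{-1}-(M+\mathbf I_N)^{-1}=(L+\mathbf I_N)^{-1}(M-L)(M+\mathbf I_N)^{-1}$$
and both inverses have spectral norm at most one. This computation is that of the source paper.

A proper lower semicontinuous function definable in an o-minimal structure satisfies the KL inequality wherever its subdifferential is nonempty (Bolte et al., 2007; Attouch et al., 2010). This applies to $f$, which is definable in the real exponential field, an o-minimal structure (Wilkie, 1996).

(i) Since $\det(L+\mathbf I_N)=\sum_X\det L_X$, every term of $f_{\rm ML}$ is nonnegative. Keeping only $X=\emptyset$, as in the source paper, we obtain on $\operatorname{dom}f$
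$$f(L)\ge(\hat p_\emptyset+\mu)\log\det(L+\mathbf I_N)+\nu\mathcal P(L).$$
So $f$ is coercive, and Theorem 1 applies.

(ii) We use the diagonal perturbation of Brunel et al. (2017) and Grigorescu et al. (2022). Let $i$ belong to every sample, and let $L\succeq\epsilon\mathbf I_N$. For $t\ge0$, let $D_t$ be the identity matrix with its $i$-th diagonal entry replaced by $e^{t/2}$. Then
$$M_t:=D_tLD_t\succeq\epsilon D_t^2\succeq\epsilon\mathbf I_N.$$
Passing from $L$ to $M_t$ multiplies the principal minors containing $i$ by $e^t$ and leaves the others unchanged. Therefore
$$\frac{d}{dt}f(M_t)\Big|_{t=0^+}=\frac{\sum_{X\ni i}\det L_X}{\sum_X\det L_X}-1<0.$$
If $L$ were critical, $-\nabla g(L)\in\partial h(L)$ would give $f(M_t)\ge f(L)+o(t)$, a contradiction. Hence $f$ has no critical point, and the iterates are unbounded by Theorem 1. ∎
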